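# CONIC S-PROCEDURE AND CONSTRAINED DISSIPATIVITY IN FINITE TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frequency domain inequality on a band $|\omega|\le\varpi$ is equivalent to a dissipation inequality along slow trajectories. Unlike band-limited signals, slow trajectories can have finite duration. We determine the cost of bounding this duration by $T$ for a controllable system with $n$ states and $m$ inputs. The conic S-procedure loses exactly a factor $m$ in the length of the horizon. In particular, for one input it is lossless on every horizon, with any number of regular time-invariant constraints. A slow trajectory spanning the state space exists if and only if $\varpi T\ge n\pi$. The worst-case supply differs from its frequency domain value by $O(T^{-2})$, and for simple peaks the exact coefficient is the value of a semidefinite program. For one input and a nondegenerate peak, this coefficient is found in closed form in terms of the spectral zeros outside the band.

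**Keywords.** S-procedure, generalized Kalman–Yakubovich–Popov (KYP) lemma, dissipativity, finite horizon, spectral factorization.

## 1 Introduction

The generalized KYP lemma [3] converts a frequency domain inequality (FDI) on a band $\Omega=[-\varpi,\varpi]$ into a linear matrix inequality (LMI). Iwasaki, Hara and Fradkov [2] found its time domain meaning. The FDI is equivalent to a dissipation inequality for those trajectories of
$$\dot x=Ax+Bu,\qquad x\in\mathbb C^n,\ u\in\mathbb C^m, \tag{1}$$
that are *slow*, in the sense that
$$\int\dot x\dot x^*\,dt\le\varpi^2\int xx^*\,dt. \tag{2}$$
Fradkov [1] called this property constrained dissipativity and derived the equivalence from an S-procedure with matrix multipliers. His proof, like those of Megretski and Treil [4] and Yakubovich [5], obtains convexity by shifting signals arbitrarily far apart. It therefore needs unlimited time.

A nonzero band-limited signal cannot vanish outside an interval, but a slow trajectory can. This raises a question: *how much time does constrained dissipativity need?* We ask what remains of the S-procedure on $[0,T]$, how long a slow trajectory must last, and how accurately slow trajectories of duration $T$ test the FDI.

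The closest earlier results are of two kinds. First, Fejér–Riesz factorization makes quadratic programs with scalar Toeplitz forms convex [6, 7]. Lemma 1 uses the same idea for (1), and Theorem 1 finds the exact loss for several inputs. Second, convergence at the rate $T^{-2}$ is classical when there is no constraint. See Kac, Murdock and Szegő [8] for extreme eigenvalues and [9, 10] for finite horizon gains. In [8] the coefficient is given by the curvature at the peak. These results do not cover (2). Under this constraint the peak may lie at the edge of the band, and the coefficient turns out to be nonlocal even for an interior peak.

Section 2 treats the S-procedure and the minimal duration. Section 3 applies these results to the gap between the FDI and its finite time test.

We use the following notation. The conjugate transpose of $M$ is $M^*$, and $\|\cdot\|$ is the $L_2$ norm. Throughout, $(A,B)$ is controllable and $\operatorname{rank}B=m$. A band with center $\varpi_o$ reduces to $\Omega$ on replacing $A$ by $A-j\varpi_oI$. Put
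$$z=\begin{bmatrix}x\\u\end{bmatrix},\qquad E=[A\ \ B],\qquad F=[I\ \ 0],\qquad U=[0\ \ I].$$
Let $\mathcal Z_T$ be the set of square integrable solutions of (1) on $\mathbb R$ that vanish outside $[0,T]$; thus $x(0)=x(T)=0$. Their Gram matrices $W(z)=\int zz^*dt$ form a cone $\mathcal W_T$. Condition (2) reads $S(W)\ge0$, where
$$S(W)=\varpi^2FWF^*-EWE^*.$$

## 2 Conic S-procedure on a finite horizon

Let $f$ be a real linear functional on Hermitian matrices. Let $g$ be a linear map from these matrices to a finite-dimensional real space containing a convex cone $K$, with dual cone $K^*$. Then $f(W(z))$ and $g(W(z))$ are arbitrary integral quadratic forms with constant coefficients. Consider two statements.

- $(A_T)$ $f(W)\ge0$ for all $W\in\mathcal W_T$ with $g(W)\in K$.
- $(B_T)$ There is $\tau\in K^*$ with $f(W)-\langle\tau,g(W)\rangle\ge0$ for all $W\in\mathcal W_T$.

The constraint is *regular on horizon $T$* if $g(W)\in\operatorname{Int}K$ for some $W\in\mathcal W_T$.

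**Theorem 1.**

(i) *If the constraint is regular on horizon $T$, then $(A_{mT})\Rightarrow(B_T)\Rightarrow(A_T)$.*

(ii) *The factor $m$ is sharp for every system and every $T$. If $T\le T'<mT$, there are a functional $f$ and finitely many scalar constraints, regular on horizon $T$, for which $(A_{T'})$ holds and $(B_T)$ fails.*

We use two elementary facts. Running one trajectory after another gives
$$\mathcal W_T+\mathcal W_{T'}\subset\mathcal W_{T+T'}. \tag{3}$$
By the Brunovský form, there is an output $w=Cx\in\mathbb C^m$ that can be prescribed freely, and $z$ is an invertible linear function of finitely many derivatives $w_i^{(k)}$. We write $z=N(d/dt)w$. For every $s\in\mathbb C$, the columns of the polynomial matrix $N(s)$ form a basis of $\ker(E-sF)$.

**Lemma 1.** $\operatorname{conv}\mathcal W_T\subset\mathcal W_{mT}$.

*Proof.* Let the columns of $Z(s)$ be the Laplace transforms of $z_1,\dots,z_k\in\mathcal Z_T$. Since $(E-sF)Z=0$, the normal rank $l$ of $Z$ is at most $m$. The inner–outer factorization of $Z^{\mathsf T}$ (the Beurling–Lax theorem) gives $Z=HV$. Here $H\in H^2$ has $l$ columns, $V\in H^\infty$, and $VV^*=I$ on the imaginary axis. On this axis,
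$$H=ZV^*,\qquad HH^*=ZZ^*,\qquad(E-j\omega F)H=0.$$
The function $e^{j\omega T}Z$ is the transform of a signal supported in $(-\infty,0]$, and multiplication by $V^*$ preserves this property. Since also $H\in H^2$, the columns of $H$ are transforms of trajectories $h_1,\dots,h_l\in\mathcal Z_T$. By Parseval's identity, $\sum W(z_i)=\sum W(h_i)$. Now apply (3). ∎

**Lemma 2.** *Let $y\in H_0^1(0,T;\mathbb C^d)$ and $\beta>0$ satisfy $\int yy^*>0$ and $\int\dot y\dot y^*\le\beta^2\int yy^*$. Then $\beta T\ge d\pi$, strictly if the last matrix inequality is strict.*

*Proof.* The components of $y$ span a $d$-dimensional space on which the Rayleigh quotient is at most $\beta^2$. The $d$-th Dirichlet eigenvalue on $[0,T]$ is $(d\pi/T)^2$. Apply the Courant–Fischer principle. ∎

*Proof of Theorem 1.* (i) By Lemma 1, $(A_{mT})$ makes $f$ nonnegative on the feasible part of the convex cone $\operatorname{conv}\mathcal W_T$. Separation under Slater's condition, as in [1], gives $(B_T)$. The second implication is immediate.

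(ii) Here $m\ge2$. Choose $\beta\in(\pi/T,m\pi/T')$ and $\phi\in C_c^\infty(0,T)$ with $\|\dot\phi\|<\beta\|\phi\|$. Let $z_i$ be the trajectory whose output $w$ has $i$-th component $\phi$ and all others zero. Put $W_0=W(z_1)$ and $W_1=\sum_{i=1}^mW(z_i)$. The open cone
$$\mathcal O=\{W:\ CFWF^*C^*>0,\ \ CEWE^*C^*<\beta^2CFWF^*C^*\}$$
contains $W_1$. By Lemma 2 it does not meet $\mathcal W_{T'}$.

Extend the independent matrices $W_0,W_1$ to a basis, with coordinates $\xi_0,\xi_1,\dots$, and put $\bar\xi=\xi_0+\xi_1$. Take $f=\xi_0-\varepsilon\bar\xi$ and the constraints
$$\xi_0\ge-\varepsilon\bar\xi,\qquad\pm\xi_i\le\varepsilon\bar\xi\quad(i\ge2).$$
They hold strictly at $W_0$. If they hold at $W$ and $f(W)<0$, then $\bar\xi>0$ and $W/\bar\xi=W_1+O(\varepsilon)$. For small $\varepsilon$ this forces $W\in\mathcal O$, so $(A_{T'})$ holds. However, $(B_T)$ would extend by summation to $W_1$, which is feasible and has $f(W_1)=-\varepsilon$. ∎

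For the constraint (2), regularity depends only on the order of the system.

**Theorem 2.** *The set $\mathcal Z_T$ contains a slow trajectory with $\int xx^*>0$ if and only if $\varpi T\ge n\pi$. The constraint (2) is regular on horizon $T$ if and only if $\varpi T>n\pi$.*

*Proof.* Necessity is Lemma 2. For sufficiency, Heymann's lemma provides a feedback and an input direction that turn (1) into a controllable single-input system. Its state is an invertible linear function of $(w,\dots,w^{(n-1)})$, where $w$ is a free scalar function.

Take $w=\sin^n(\pi t/T)$ on $[0,T]$ and zero elsewhere. On $[0,T]$ we get $x=\sum_{k=0}^nb_ke^{j\nu_kt}$, with $\nu_k=(2k-n)\pi/T$. The vectors $b_k$ span $\mathbb C^n$, by the Vandermonde determinant. The exponentials are orthogonal on $[0,T]$, so
$$\int xx^*=T\sum b_kb_k^*,\qquad S(W)=T\sum(\varpi^2-\nu_k^2)b_kb_k^*.$$
Both assertions follow. ∎

Powers of the sine also give the extremizers in Logan's uncertainty problem [11].

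**Example 1.** With two inputs, the S-procedure can be lossy for (2) itself. Take $A=0$, $B=I_2$, $\varpi^2=15/2$ and the horizon $[-\pi/2,\pi/2]$, on which (2) is regular. By Wirtinger's inequality,
$$D=\|\dot x_1-\tfrac52jx_1\|^2+\|\dot x_2+\tfrac52jx_2\|^2-\|x\|^2\ge0,$$
with equality only for $x=(a_1e^{5jt/2},a_2e^{-5jt/2})\cos t$. For these trajectories
$$S=\begin{bmatrix}\frac\pi8|a_1|^2&-\frac{17}{35}a_1\bar a_2\\-\frac{17}{35}\bar a_1a_2&\frac\pi8|a_2|^2\end{bmatrix},\qquad\int x_1\bar x_2=-\tfrac4{105}a_1\bar a_2.$$
They are slow only if $a_1a_2=0$. Hence $J=\operatorname{Re}\int x_1\bar x_2+\|x\|^2/200$ is positive on nonzero slow trajectories with $D=0$.

Slow trajectories with $\|x\|=1$ form a weakly compact subset of $H_0^1$, on which $J$ is continuous and $D$ is lower semicontinuous. Thus $(A_\pi)$ holds for $f=J+\Lambda D$ with $\Lambda$ large. But the sum of the Gram matrices for $a=(1,1),(1,0),(0,1)$ has $S>0$, $D=0$ and $J=\pi/100-4/105<0$. So $(B_\pi)$ fails.

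## 3 Constrained dissipativity on a finite horizon

Assume that $A$ has no eigenvalues in $j\Omega$, and put $G(\omega)=(j\omega I-A)^{-1}B$. Call $\zeta=(G(\omega)v,v)$ a *harmonic vector* of frequency $\omega$. We first recall the two forms of the KYP lemma.

**Theorem 3** ([3], [12]). *A Hermitian matrix $\Theta$ is nonnegative on all harmonic vectors with $\omega\in\Omega$ if and only if there are Hermitian $P,Q$ such that*
$$Q\ge0,\qquad M:=\Theta+E^*QE-\varpi^2F^*QF-E^*PF-F^*PE\ge0. \tag{4}$$
*It is nonnegative on all harmonic vectors of real frequency if and only if (4) is solvable with $Q=0$.*

Fix a Hermitian matrix $\Pi$ and define
$$\Phi(\omega)=\begin{bmatrix}G(\omega)\\I\end{bmatrix}^*\Pi\begin{bmatrix}G(\omega)\\I\end{bmatrix},\qquad\lambda(\omega)=\lambda_{\max}(\Phi(\omega)),\qquad\gamma_*=\max_\Omega\lambda.$$
For $T\ge n\pi/\varpi$ let
$$\gamma(T)=\sup\Big\{\int z^*\Pi z\,dt:\ z\in\mathcal Z_T\text{ slow},\ \|u\|=1\Big\}.$$
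The FDI says that $\gamma_*\le0$. Constrained dissipativity on $[0,T]$ says that $\gamma(T)\le0$.

From now on $\Theta=\gamma_*U^*U-\Pi$, and $\mathcal M$ is the nonempty convex set of matrices $M$ arising in (4). A *peak* is a point of $\Omega$ where $\lambda=\gamma_*$. It is *simple* if this eigenvalue of $\Phi$ is simple, as it always is for $m=1$. For a peak $\omega_k$ with unit eigenvector $v_k$, put
$$x_k=G(\omega_k)v_k,\qquad\zeta_k=(x_k,v_k),\qquad E_k=E-j\omega_kF,$$
$$\kappa_k(M)=\min\{\eta^*M\eta:\ E_k\eta=x_k\}.$$
The equation for $\eta$ is solvable by controllability.

**Theorem 4.** *One always has $0\le\gamma_*-\gamma(T)=O(T^{-2})$. If there are finitely many peaks $\omega_1,\dots,\omega_q$, all simple, then*
$$\gamma(T)=\gamma_*-\frac{\pi^2c}{T^2}+o(T^{-2}),\qquad c=\max_{M\in\mathcal M}\ \min_{k}\ \kappa_k(M). \tag{5}$$

The inequality $\kappa_k(M)\ge c$ means that $\eta^*M\eta\ge c|\theta|^2$ on the subspace $\{(\eta,\theta):E_k\eta=\theta x_k\}$. So $c$ is the value of a semidefinite program. Formula (5) holds for every $m$, although the S-procedure may be lossy at a given $T$.

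To evaluate $c$, consider
$$p(\omega)=|\det(j\omega I-A)|^2\det(\gamma_*I-\Phi(\omega))=(-1)^n\det\begin{bmatrix}0&E-j\omega F\\E^*+j\omega F^*&\Theta\end{bmatrix}. \tag{6}$$
This is a real polynomial of degree at most $2n$. Its zeros are the *spectral zeros*, among which we count $2n-\deg p$ zeros at infinity. Let $\sigma_1,\dots,\sigma_L$ be those outside $\Omega$, with multiplicity, and put
$$\mu_k=\sqrt{\frac{\sigma_k+\varpi}{\sigma_k-\varpi}},\qquad\operatorname{Re}\mu_k>0.$$
A zero at infinity gives $\mu_k=1$.

**Theorem 5.**

(i) *Let $\varpi$ be the only peak, or let $A,B,\Pi$ be real and $\pm\varpi$ the only peaks. If the peaks are simple and $\lambda'(\varpi)>0$, then*
$$c\le\frac{\lambda'(\varpi)}{2\varpi}\Big(\sum_{k=1}^L\mu_k\Big)^2,\qquad\text{with equality for }m=1. \tag{7}$$

(ii) *Let $m=1$, and let the only peak be $\omega_1\in(-\varpi,\varpi)$, with $\Phi''(\omega_1)<0$. Put*
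$$\alpha_k=\operatorname{Re}\arctan\Big(\mu_k\sqrt{\tfrac{\varpi-\omega_1}{\varpi+\omega_1}}\Big)\in\Big(0,\frac\pi2\Big),$$
$$\delta=\min\Big\{\frac\pi2,\ \min_{|\mathcal I|\text{ odd}}\Big[\sum_{k\in\mathcal I}\Big(\frac\pi2-\alpha_k\Big)+\sum_{k\notin\mathcal I}\alpha_k\Big]\Big\},$$
*where $\mathcal I\subset\{1,\dots,L\}$. Then*
$$c=\tfrac12|\Phi''(\omega_1)|\sin^2\delta. \tag{8}$$

Without the factor $\sin^2\delta$, formula (8) is the Kac–Murdock–Szegő constant. The factor can be smaller than one. For instance, if $n=2$, the peak is at zero, and $\Phi$ returns to the level $\gamma_*$ at real frequencies $\pm\sigma$ outside the band, then $\sin^2\delta=1-\varpi^2/\sigma^2$.

**Example 2.** Let $y$ be the output of the Butterworth filter of order $n$ with cutoff $\varpi$, and let $z^*\Pi z=-|y|^2$. Then $p$ is proportional to $\varpi^{2n}-\omega^{2n}$, and $\lambda'(\varpi)=n/(2\varpi)$. By (7), the infimum of $\|y\|^2/\|u\|^2$ over slow trajectories in $\mathcal Z_T$ is
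$$\frac12+\frac{n\pi^2}{2\varpi^2T^2}\Big(\sum_{k=1}^{n-1}\sqrt{\cot\frac{\pi k}{2n}}\Big)^2+o(T^{-2}).$$

The proof of Theorem 4 also shows when a finite horizon gives no error at all. This happens for equiripple responses, such as the minimal passband gain of a Chebyshev filter.

**Corollary 1.** *Let $m=1$. Then $\gamma(T)=\gamma_*$ for some finite $T$ if and only if there are at least $n+1$ peaks.*

*Proof of Theorem 4.*

**Step 1: preliminaries.** Call a Hermitian matrix $W$ *balanced* if $EWF^*+FWE^*=0$. Elements of $\mathcal W_T$ are balanced. So is $\zeta\zeta^*$ for harmonic $\zeta$, and $S(\zeta\zeta^*)=(\varpi^2-\omega^2)F\zeta\zeta^*F^*$. For balanced $W$, (4) gives
$$\operatorname{tr}\Theta W=\operatorname{tr}MW+\operatorname{tr}QS(W). \tag{9}$$
Hence $\gamma(T)\le\gamma_*$, and $M\zeta_k=0$ for all $M\in\mathcal M$.

The values of compactly supported trajectories span $\mathbb C^{n+m}$, so some sum of Gram matrices is positive definite. Add a small multiple of this sum to a regular Gram matrix from Theorem 2. By (3) we obtain $T_0$ and $W_0\in\mathcal W_{T_0}$ with $W_0>0$ and $S(W_0)>0$. By (9) at $W_0$, the closed set of admissible pairs $(M,Q)$ is bounded. Thus $\mathcal M$ is compact.

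Let $\mathcal H$ be the compact set of matrices $\zeta\zeta^*$ with $\omega\in\Omega$ and $|v|=1$. By Theorem 3 and the corresponding identity (9), every linear functional nonnegative on $\mathcal H$ is nonnegative on Gram matrices of slow trajectories. By separation, those with $\|u\|=1$ lie in $\operatorname{conv}\mathcal H$. Therefore any sequence of them with $\operatorname{tr}\Theta W\to0$ has a subsequence converging to
$$W_*=\sum_k\theta_k\zeta_k\zeta_k^*,\qquad\theta_k\ge0,\quad\sum\theta_k=1. \tag{10}$$

**Step 2: upper bound for the gap.** We combine one long wave packet with a short correction, whose existence follows from duality.

Fix arbitrary weights $\theta_k$ as in (10) and solutions $\eta_k$ of $E_k\eta_k=x_k$. Write $\zeta_k=N(j\omega_k)w_k$. Differentiating $(E-sF)N(s)=0$ gives $E_kN'(j\omega_k)w_k=x_k$. Hence $\eta_k=N'(j\omega_k)w_k+N(j\omega_k)w_k'$ for some vector $w_k'$.

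Take a real $\phi\in C_c^\infty(0,1)$ with $\|\phi\|=1$, and put $\phi_T(t)=T^{-1/2}\phi(t/T)$. The output $w=\sum\sqrt{\theta_k}e^{j\omega_kt}(w_k\phi_T+w_k'\dot\phi_T)$ produces the trajectory
$$z_T=\sum_k\sqrt{\theta_k}\,e^{j\omega_kt}\big(\zeta_k\phi_T+\eta_k\dot\phi_T+\xi_k\ddot\phi_T+\cdots\big)\in\mathcal Z_T.$$
The sum is finite and its vector coefficients do not depend on $T$. Cross terms between different frequencies decay faster than any power of $T$, and $\int\phi\dot\phi=0$. Thus
$$W(z_T)=W_*+\frac{\|\dot\phi\|^2}{T^2}Y+O(T^{-3}),\qquad Y=\sum\theta_k(\eta_k\eta_k^*-\xi_k\zeta_k^*-\zeta_k\xi_k^*). \tag{11}$$
In particular, $Y$ is balanced.

By Lemma 1 and (3), the convex cone
$$\mathcal K_T=\mathbb R_+W(z_T)+\operatorname{conv}\mathcal W_{\sqrt T}$$
lies in $\mathcal W_{T+m\sqrt T}$. For large $T$ it contains the regular point $W_0$. Put $d_T=\gamma_*-\gamma(T+m\sqrt T)\ge0$. Separation gives $Q_T\ge0$ such that
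$$\operatorname{tr}\Theta W-\operatorname{tr}Q_TS(W)\ge d_T\operatorname{tr}UWU^*,\qquad W\in\mathcal K_T. \tag{12}$$
Substituting $W_0$ shows that $Q_T$ is bounded. Choose a sequence along which $T^2d_T$ tends to its upper limit and $Q_T\to Q$.

By (12), the form $\Theta+E^*QE-\varpi^2F^*QF$ has a nonnegative integral on every compactly supported trajectory. Testing it with $w=e^{j\omega t}\phi_Tw_0$, for constant $w_0$ and $T\to\infty$, shows that it is nonnegative on harmonic vectors of every real frequency. By the second part of Theorem 3, this $Q$ and some $P$ give a matrix $M\in\mathcal M$.

Now substitute (11) into (12). We have $\operatorname{tr}\Theta W_*=0$, $S(W_*)\ge0$ and $\operatorname{tr}UW_*U^*=1$. Using (9) for $Y$, and then $M\zeta_k=0$, we obtain
$$\limsup T^2d_T\le\|\dot\phi\|^2\operatorname{tr}MY=\|\dot\phi\|^2\sum\theta_k\eta_k^*M\eta_k.$$
The infimum of $\|\dot\phi\|^2$ is $\pi^2$, and $T+m\sqrt T\sim T$. Therefore
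$$\limsup T^2(\gamma_*-\gamma(T))\le\pi^2\max_{M\in\mathcal M}\sum\theta_k\eta_k^*M\eta_k.$$
Applied to a single peak and a single eigenvector, this argument proves the general $O(T^{-2})$ bound.

Each $\kappa_k$ is concave and upper semicontinuous, and $\mathcal M$ is compact and convex. Two applications of Sion's minimax theorem give
$$\inf_\theta\inf_\eta\max_M\sum\theta_k\eta_k^*M\eta_k=\inf_\theta\max_M\sum\theta_k\kappa_k(M)=c.$$

**Step 3: lower bound for the gap.** Fix $M\in\mathcal M$. There are vectors $e_k,\ell_k$ with
$$|e_k|\le1,\qquad e_k^*M^{1/2}=\ell_k^*E_k,\qquad|\ell_k^*x_k|^2=\kappa_k(M). \tag{13}$$
Indeed, a minimizer $\eta$ in the definition of $\kappa_k$ satisfies $M\eta=E_k^*\ell$ for some $\ell$. Divide $M^{1/2}\eta$ and $\ell$ by $\sqrt{\kappa_k(M)}$, or take zero vectors if this number vanishes.

Let $z\in\mathcal Z_T$ be slow with $\|u\|=1$. Put $y=M^{1/2}z$ and $a_k=e^{-j\omega_kt}\ell_k^*x$. Then $a_k(0)=a_k(T)=0$ and $\dot a_k=e^{-j\omega_kt}e_k^*y$. Expansion of $a_k$ in sines gives
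$$\|a_k\|^2=\frac{T^2}{\pi^2}\sum_{\nu\ge1}\frac{|\langle y,\varphi_{k\nu}\rangle|^2}{\nu^2},\qquad\varphi_{k\nu}=\sqrt{\frac2T}\cos\frac{\pi\nu t}T\,e^{j\omega_kt}e_k.$$
The functions $\varphi_{k\nu}$ have norm at most one and are orthogonal for fixed $k$. For $k\ne l$ and fixed $\nu,\nu'$, we have $\langle\varphi_{k\nu},\varphi_{l\nu'}\rangle=O(T^{-1})$. Splitting the sums at a fixed index $\nu_0$ yields
$$\sum_k\|a_k\|^2\le\frac{T^2}{\pi^2}\Big(1+O(T^{-1})+\frac q{\nu_0^2}\Big)\|y\|^2. \tag{14}$$
By (9), $\|y\|^2\le\operatorname{tr}\Theta W(z)$.

Choose horizons realizing $\liminf T^2(\gamma_*-\gamma(T))$, and trajectories that are optimal to within $T^{-3}$. By Steps 1 and 2, we may assume that their Gram matrices converge to a matrix (10). Then $\lim\|a_k\|^2\ge\theta_k\kappa_k(M)$. Letting $T\to\infty$ and then $\nu_0\to\infty$ in (14) gives
$$\liminf T^2(\gamma_*-\gamma(T))\ge\pi^2\min_k\kappa_k(M).$$
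Maximizing over $M$ completes the proof. ∎

*Proof of Corollary 1.* As in Step 2, a form with nonnegative integral on all compactly supported trajectories satisfies (4) with $Q=0$. It is therefore nonnegative on all balanced $W\ge0$. Thus the convex cone $\bigcup_T\mathcal W_T$ is dense in the cone of balanced positive semidefinite matrices. It follows that it contains the positive definite ones, which are relatively interior.

If there are $n+1$ peaks, their vectors $\zeta_k$ are independent, by the Vandermonde determinant. Then (10) with positive weights is the Gram matrix of a trajectory. This trajectory is slow and attains $\gamma_*$.

Suppose instead that there are at most $n$ peaks and $\gamma(T)=\gamma_*$. A maximizing sequence in $\mathcal Z_T$ has a subsequence with limit (10), which is singular. Hence $b^*N(d/dt)w\to0$ in $L_2$ for some $b\ne0$. The polynomial $b^*N(s)$ is nonzero, the initial data vanish, and $T$ is fixed. So $\|w\|\to0$. But $\|w\|^2\to\sum\theta_k|w_k|^2>0$, a contradiction. ∎

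*Proof of Theorem 5.* Put
$$r=\frac{\varpi-\omega}{\varpi+\omega},\qquad\tilde p(r)=(1+r)^{2n}p(\omega),\qquad R(r)=\prod_{k=1}^L(1+\mu_k^2r).$$
The band becomes $0\le r\le\infty$. Up to a positive constant, $\tilde p=rR$ in case (i). In case (ii), $\tilde p=(r-r_0)^2R$ up to a positive constant, where $r_0>0$ corresponds to $\omega_1$ and $L=2n-2$.

We use the following sign rule twice. For nodes $0<r_1<r_2<\cdots$, the $i$-th Lagrange basis polynomial has sign $(-1)^{i-1}$ on $r\le0$.

**Step 1: the inequality (7).** Fix $M\in\mathcal M$, let $\omega_1=\varpi$, and take $\ell=\ell_1$ from (13). Then $M\ge E_1^*\ell\ell^*E_1$. By (9), on $\Omega$,
$$\gamma_*I-\Phi\ge(\omega-\varpi)^2G^*\ell\ell^*G.$$
So in the interior of $\Omega$,
$$\rho:=(\omega-\varpi)^2\ell^*G(\gamma_*I-\Phi)^{-1}G^*\ell\in[0,1].$$
Since the peak is simple and $\varpi-\omega\sim2\varpi r$, we have $\rho=2\varpi\kappa_1(M)r/\lambda'(\varpi)+O(r^2)$ as $r\to0$.

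Replacing $\Theta$ by $\Theta-E_1^*\ell\ell^*E_1$ in (6) replaces $p$ by $(1-\rho)p$. Thus $\rho p$ is a polynomial of degree at most $2n$. Consequently $f=\rho R$ is a polynomial in $r$ with
$$0\le f\le R\ \text{ on }[0,\infty),\qquad f(0)=0,\qquad f'(0)=\frac{2\varpi\kappa_1(M)}{\lambda'(\varpi)}.$$
It remains to show that $f'(0)\le(\sum\mu_k)^2$. This is an endpoint Markov inequality for rational functions, of the kind proved in [13]. We include the argument. The case $L=0$ is trivial.

Since the $\mu_k$ are closed under conjugation, there are real polynomials $a,b$ with
$$\prod_k(1+j\mu_ky)=a(y^2)+jy\,b(y^2),\qquad R=a^2+rb^2,\qquad b(0)=\sum\mu_k. \tag{15}$$
As $y=\sqrt r$ runs from $0$ to $\infty$, the continuous argument $\psi$ of this product goes from $0$ to $L\pi/2$, and $rb^2/R=\sin^2\psi$. Choose $r_1<\dots<r_{L-1}$ with $\psi=i\pi/2$ at $r_i$.

The polynomial $e=f/r-b^2$ has degree at most $L-1$, and $(-1)^ie(r_i)\ge0$. Letting $r\to\infty$ in $0\le f/R\le1$ shows that its coefficient $e_{L-1}$ of $r^{L-1}$ satisfies $(-1)^Le_{L-1}\ge0$. Write $e$ as $e_{L-1}\prod(r-r_i)$ plus its Lagrange interpolant. Every term is nonpositive at zero, so $f'(0)\le b(0)^2$.

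**Step 2: reduction for $m=1$.** We claim that
$$c=\max\ \min_k\ \lim_{\omega\to\omega_k}\frac{\tilde p_0(r)}{\tilde p(r)}\cdot\frac{\gamma_*-\Phi(\omega)}{(\omega-\omega_k)^2}. \tag{16}$$
The maximum is over all decompositions $\tilde p=\tilde p_0+r\tilde p_1$ with polynomials $\tilde p_0,\tilde p_1$ nonnegative on $\mathbb R$.

Leading terms cannot cancel in such a decomposition. So these decompositions correspond to the decompositions $p=p_0+(\varpi^2-\omega^2)p_1$ with nonnegative $p_0,p_1$ of degrees at most $2n$ and $2n-2$.

Normalize $N(s)=(\operatorname{adj}(sI-A)B,\det(sI-A))$. By (9), each solution of (4) gives a decomposition with $p_0=N(j\omega)^*MN(j\omega)$. Conversely, the entries of $FN(s)$ span the polynomials of degree less than $n$. Hence any admissible $p_1$ equals $|h^*FN(j\omega)|^2$ for some vector $h$. With $Q=hh^*$, the second part of Theorem 3 supplies $P$.

Finally, the solutions of $E_k\eta=x_k$ are $N'(j\omega_k)/\det(j\omega_kI-A)+\mathbb C\zeta_k$. Since $M\zeta_k=0$,
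$$\kappa_k(M)=\frac{p_0''(\omega_k)}{2|\det(j\omega_kI-A)|^2}.$$
This proves (16).

**Step 3: equality in (7).** Use the decomposition $rR=r^2b^2+ra^2$ from (15). It has $\tilde p_0/\tilde p=\sin^2\psi$, and $\psi=y\sum\mu_k+o(y)$ as $y\to0$. So the limit in (16) at $\varpi$ is the right side of (7).

If $-\varpi$ is also a peak, the data are real. Then $L$ is even and the family $\{\mu_k\}$ is invariant under $\mu\mapsto1/\mu$. As $y\to\infty$, we have $\psi=L\pi/2-y^{-1}\sum\mu_k^{-1}+o(y^{-1})$. Hence the limit at $-\varpi$ has the same value.

**Step 4: case (ii) with $\delta<\pi/2$.** Both $\tilde p_0$ and $\tilde p_1$ must be divisible by $(r-r_0)^2$. By (16), formula (8) is equivalent to
$$\max\Big\{\frac{f(r_0)}{R(r_0)}:\ R=f+rg,\ \ f,g\text{ polynomials nonnegative on }\mathbb R\Big\}=\sin^2\delta. \tag{17}$$

Let $\mathcal I$ attain $\delta<\pi/2$, and put $l=|\mathcal I|$. Two indices with equal $\alpha_k$ cannot be separated by $\mathcal I$, since together they would contribute $\pi/2$. So the $\mu_k$ with $k\in\mathcal I$ are closed under conjugation, and we may now define real polynomials $a,b$ by
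$$\prod_{k\in\mathcal I}(1+j\mu_ky)\prod_{k\notin\mathcal I}(1-j\mu_ky)=a(y^2)+jy\,b(y^2). \tag{18}$$
Again $R=a^2+rb^2$. The continuous argument $\psi$ of (18) takes the values $0$, $l\pi/2-\delta$ and $(2l-L)\pi/2$ at $r=0,r_0,\infty$. Thus $a(r_0)^2/R(r_0)=\sin^2\delta$.

Suppose that some decomposition has $f(r_0)>a(r_0)^2$. The polynomial
$$e=(f-a^2)/r=b^2-g$$
has degree at most $L-2$, because $L$ and $\deg g$ are even. By continuity of $\psi$ we can choose nodes $r_1<\dots<r_{L-1}$ as follows:

- $\psi=i\pi/2$ at $r_i$ for $i<l$;
- $r_l=r_0$;
- $\psi=(2l-i)\pi/2$ at $r_i$ for $i>l$.

For odd $i\ne l$ we have $a(r_i)=0$, so $e(r_i)\ge0$. For even $i$ we have $b(r_i)=0$, so $e(r_i)\le0$. Also $e(r_l)>0$, and $l$ is odd. Lagrange interpolation gives $e>0$ on $r<0$. There $b^2=e+g>0$ and $a^2=f-re>0$, so $ab$ has constant sign on the negative axis.

However, $\mathcal I$ and its complement have odd size, so they contain indices of real numbers $\mu$ and $\mu'$, respectively. Setting $y=j/\mu$ and $y=-j/\mu'$ in (18) gives $b=\mu a$ at $r=-\mu^{-2}$ and $b=-\mu'a$ at $r=-\mu'^{-2}$. This contradiction proves (17).

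**Step 5: case (ii) with $\delta=\pi/2$.** The ratio in (17) is at most one, so we need only attain this value. Assign to a decomposition the angle $\beta\in[0,\pi]$ with $f(r_0)=R(r_0)\cos^2(\beta/2)$. Do the same for decompositions of factors of $R$.

A factor $1+\mu_k^2r$ with real $\mu_k$ has angle $2\alpha_k$. A conjugate pair of factors is itself nonnegative on $\mathbb R$, so it admits the angle $0$. By (15) it also admits $\min(4\alpha_k,2\pi-4\alpha_k)$, and by convexity all angles in between.

Every nonnegative polynomial is the squared modulus of a complex polynomial. For real $r$ and $|\epsilon|=1$,
$$(|a_1|^2+r|b_1|^2)(|a_2|^2+r|b_2|^2)=|a_1a_2-\epsilon r\bar b_1b_2|^2+r|b_1a_2+\epsilon\bar a_1b_2|^2.$$
Varying $\epsilon$, we see that a product of decompositions with angles $\beta_1,\beta_2$ admits every angle from $|\beta_1-\beta_2|$ to $\min(\beta_1+\beta_2,2\pi-\beta_1-\beta_2)$. These are the possible third sides of a spherical triangle with sides $\beta_1,\beta_2$. Hence $R$ admits every distance between the ends of a broken geodesic on the unit sphere with sides $2\alpha_k$, conjugate indices being adjacent.

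It remains to close this polygon. The criterion is known (compare [14]) and follows by induction. Let $D_o$ and $D_e$ be the minima of
$$\sum_{k\in\mathcal I}(\pi-2\alpha_k)+\sum_{k\notin\mathcal I}2\alpha_k$$
over sets of odd and even size. We claim that the attainable distances fill the interval
$$[\beta_-,\beta_+]=[\max(0,\pi-D_o),\ \min(\pi,D_e)].$$
This holds for no sides, with $D_o=\infty$ and $D_e=0$. Adding a side $\beta$ changes the interval to
$$[\max(0,\beta_--\beta,\beta-\beta_+),\ \min(\pi,\beta_++\beta,2\pi-\beta-\beta_-)].$$
This agrees with the new minima $D_o'=\min(D_o+\beta,D_e+\pi-\beta)$ and $D_e'=\min(D_e+\beta,D_o+\pi-\beta)$, which proves the claim.

Since $\delta=\pi/2$ means $D_o\ge\pi$, the angle zero is attained. ∎

## 4 Conclusions

For trajectories from rest to rest, the unlimited time shifts in the conic S-procedure can be replaced by $m$ consecutive copies of the horizon, and in general no shorter time suffices. A slow trajectory needs time $n\pi/\varpi$ to span the state space. Slow trajectories of duration $T$ test the finite frequency inequality with an error $O(T^{-2})$, whose coefficient at simple peaks is computed from the solutions of the generalized KYP inequality.

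The closed forms (7) and (8) show that this coefficient depends on the response outside the band. For other configurations of simple peaks, such as a pair of interior peaks of a real system, it is given by the semidefinite program (5). For a peak with a multiple eigenvalue, only the order bound has been proved here.

## References

1. A. L. Fradkov, Conic S-procedure and constrained dissipativity, arXiv:math/0509718, 2005.
2. T. Iwasaki, S. Hara, A. L. Fradkov, Time domain interpretations of frequency domain inequalities on (semi)finite ranges, *Systems Control Lett.* 54 (2005), 681–691.
3. T. Iwasaki, S. Hara, Generalized KYP lemma: unified frequency domain inequalities with design applications, *IEEE Trans. Automat. Control* 50 (2005), 41–59.
4. A. Megretski, S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, *J. Math. Systems Estim. Control* 3 (1993), 301–319.
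5. V. A. Yakubovich, Nonconvex optimization problem: the infinite-horizon linear-quadratic control problem with quadratic constraints, *Systems Control Lett.* 19 (1992), 13–22.
6. B. Alkire, L. Vandenberghe, Convex optimization problems involving finite autocorrelation sequences, *Math. Program.* 93 (2002), 331–359.
7. A. Konar, N. D. Sidiropoulos, Hidden convexity in QCQP with Toeplitz-Hermitian quadratics, *IEEE Signal Process. Lett.* 22 (2015), 1623–1627.
8. M. Kac, W. L. Murdock, G. Szegő, On the eigen-values of certain Hermitian forms, *J. Rational Mech. Anal.* 2 (1953), 767–800.
9. A. Böttcher, S. M. Grudsky, *Toeplitz Matrices, Asymptotic Linear Algebra, and Functional Analysis*, Birkhäuser, 2000.
10. S. Tu, R. Boczar, B. Recht, On the approximation of Toeplitz operators for nonparametric $\mathcal H_\infty$-norm estimation, arXiv:1709.10203.
11. D. V. Gorbachev, V. I. Ivanov, S. Yu. Tikhonov, Uncertainty principles for eventually constant sign bandlimited functions, arXiv:1904.11328.
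12. A. Rantzer, On the Kalman–Yakubovich–Popov lemma, *Systems Control Lett.* 28 (1996), 7–10.
13. P. Borwein, T. Erdélyi, J. Zhang, Chebyshev polynomials and Markov–Bernstein type inequalities for rational spaces, *J. London Math. Soc.* 50 (1994), 501–519.
14. I. Biswas, A criterion for the existence of a parabolic stable bundle of rank two over the projective line, *Internat. J. Math.* 9 (1998), 523–533.
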